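# Every Prediction That Can Be Learned Independent of Span Is a Network of General Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider which multi-step predictions can be learned with memory that does not grow with their span. Discounted sums, or general value functions, can be learned in this way with eligibility traces. We prove the converse. Take any question about the future and any algorithm, possibly nonlinear or randomized, that approximates its learning update while retaining $b$ bits per weight. Then, for every $r$, a network of $r$ general value functions gives the same update with at most $2^{b/(r+1)}$ times the error. The bound holds on every sequence of observations, does not depend on the span or the number of features, and is optimal. Bellman equations, discounts between zero and one, and traces all emerge from the limit on memory. Such networks have an exact backward view with $r$ dutch traces. A question can therefore be learned independent of span if and only if networks of bounded size approximate it. We prove this equivalence both when memory is measured as information and when it is measured in machine words.

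## 1 Questions of long span

A *predictive question* specifies, for each time step, the target that the prediction made on that step should match. A robot might ask how much energy it will use, how hot its motor will get, what fraction of a building it will visit, or whether it will return to its present position. The target becomes known only after a delay, called the *span*. The direct way to learn is to keep each feature vector until its target arrives, which takes memory proportional to the span.

Van Hasselt and Sutton (2015) showed that this storage is unnecessary when the target is a discounted sum of a signal. One eligibility trace then reproduces the learning updates exactly. Predictions of this form are *general value functions* (GVFs). Their low cost is a main reason for the proposal that an agent's knowledge be built from GVFs and compositions of them (Sutton et al., 2011; Schlegel et al., 2021; Ring, 2021).

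Results of this kind give sufficient conditions. They do not tell us what is lost by committing to GVFs. Some other question might be learned just as cheaply by an unrelated mechanism, such as a recurrent network, a hash table or a small replay buffer.

We show that this does not happen. Whatever the question and whatever the mechanism,

$$
\text{error of a network of } r \text{ GVFs}\;\le\;2^{\,b/(r+1)}\times\text{error of an algorithm with } b \text{ bits per weight}.
$$

For example, $b$ traces come within a factor of two of any $b$-bit algorithm, and $10b$ traces come within 8%. The question need not be linear, stationary or Markov, and its span may be infinite.

## 2 Outline of the paper

In Section 3 we define networks of GVFs and derive their backward view. This is the easy direction.

In Sections 4 and 5 we prove the converse. We first show that a network exists whenever, at each moment, few combinations of the pending targets exceed a given error budget. We then show that the errors of any algorithm with little memory form such a budget. The result is Theorem 2.

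In Section 6 we characterize the questions that can be learned independent of span, give examples on both sides, and obtain the same bound for data efficiency.

Up to that point we count only the memory spent on features. In Section 7 we also count the memory needed to produce the discounts and signals of the network, and we prove that the characterization still holds. Section 8 discusses the scope of the results.

## 3 Networks of questions and their traces

Targets are computed from observations $o_1,o_2,\ldots$ in a countable alphabet. At time $t\ge0$ the learner has seen the *history* $(o_1,\ldots,o_t)$ and receives a feature vector $\phi_t\in\mathbb R^n$. Norms of vectors are Euclidean, and norms of matrices are operator norms.

A *question* consists of a set $\Omega$ of nonempty finite sequences of observations and, for each $o\in\Omega$ of length $h$, an arbitrary vector of targets

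$$Z(o)=(Z_0^h,\ldots,Z_{h-1}^h).$$

The set $\Omega$ says when weights are wanted. For offline learning it contains the complete episodes. For online learning it contains all finite sequences, and $Z_t^h$ is the interim target at horizon $h$. The forward view starts from $\theta_0^h=\theta_0$ and computes

$$
\theta_{t+1}^h=\theta_t^h+\alpha_t\phi_t(Z_t^h-\phi_t^\top\theta_t^h)=F_t\theta_t^h+\alpha_t\phi_tZ_t^h,\qquad F_t\doteq I-\alpha_t\phi_t\phi_t^\top. \tag{1}
$$

A *network of size $r$* has a signal $X_t$, an interim target $Y_t$ and a readout $c_t$, all in $\mathbb R^r$, and a discount matrix $\Gamma_t\in\mathbb R^{r\times r}$. Each is a function of the history at time $t$. The returns and targets of the network are

$$
G_{h-1}^h\doteq Y_h,\qquad G_t^h\doteq X_{t+1}+\Gamma_{t+1}G_{t+1}^h\quad(t<h-1),\qquad \hat Z_t^h\doteq c_t^\top G_t^h. \tag{2}
$$

The truncated $\lambda$-return with rewards $R_t$ and residual predictions $P_t$ is the case $r=1$, with

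$$c_t=1,\qquad \Gamma_t=\gamma_t\lambda_t,\qquad X_t=R_t+\gamma_t(1-\lambda_t)P_t,\qquad Y_t=R_t+\gamma_tP_t.$$

We call a network *layered* if $\|c_t\|\le1$, $\|\Gamma_t\|\le1$, and $\Gamma_t$ is lower triangular with a nonnegative diagonal. Component $i$ is then an ordinary return with discount $(\Gamma_t)_{ii}\in[0,1]$, whose signal includes a linear combination of the returns of components $j<i$. Replacing those returns by their conditional expectations does not change its expected value. A layered network is thus a chain of GVFs, each of which may ask about the predictions of those before it, in the manner of Sutton and Tanner (2004) and Schlegel et al. (2021).

Every network has an exact backward view. For $t\ge1$, define the vector of temporal-difference errors

$$\delta_t\doteq X_t+\Gamma_tY_{t+1}-Y_t.$$

By (2), $\hat Z_s^{t+1}-\hat Z_s^t=c_s^\top\Gamma_{s+1}\cdots\Gamma_{t-1}\delta_t$ for $s<t$. Unrolling (1) with these targets gives

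$$
\theta_t^{t+1}-\theta_t^t=E_{t-1}\delta_t,\qquad E_t\doteq\sum_{s=0}^tF_t\cdots F_{s+1}\,\alpha_s\phi_sc_s^\top\,\Gamma_{s+1}\cdots\Gamma_t.
$$

One more step of (1) shows that $\theta_t\doteq\theta_t^t$ obeys

$$
\begin{aligned}
E_t&=F_tE_{t-1}\Gamma_t+\alpha_t\phi_tc_t^\top,\\
\theta_{t+1}&=F_t(\theta_t+E_{t-1}\delta_t)+\alpha_t\phi_tc_t^\top Y_{t+1},
\end{aligned}\tag{3}
$$

where terms containing $E_{-1}$ are zero. The columns of $E_t$ are $r$ dutch traces. The algorithm stores $n(r+1)$ numbers and uses $O(nr^2)$ operations per step. The derivation is the vector form of those of van Seijen and Sutton (2014) and van Hasselt et al. (2014).

## 4 Bounded forgetting and the emergence of discounts

We now start from an arbitrary question and try to build a network for it. The plan is to keep $r$ linear combinations of the past feature vectors. A new feature vector raises their number to $r+1$, and we then forget one direction.

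Let the columns of $L_{t-1}\in\mathbb R^{t\times r}$ hold the coefficients of the combinations, where $L_{-1}$ has no rows. Put

$$L^+\doteq\begin{pmatrix}L_{t-1}&0\\0&1\end{pmatrix}.$$

To *drop* a unit vector $x\in\mathbb R^{r+1}$, take a matrix $W$ whose $r$ columns are an orthonormal basis of $x^\perp$. Split off its last row and set

$$
W=\begin{pmatrix}\Gamma_t\\c_t^\top\end{pmatrix},\qquad L_t\doteq L^+W=\begin{pmatrix}L_{t-1}\Gamma_t\\c_t^\top\end{pmatrix}. \tag{4}
$$

By the LQ factorization, the basis can be chosen so that $\Gamma_t$ is lower triangular with a nonnegative diagonal. Row $s$ of $L_t$ is $c_s^\top\Gamma_{s+1}\cdots\Gamma_t$. So any rule that chooses $x$ and $Y_t$ from the history defines a layered network with $X_t=0$ and

$$\hat Z(o)=L_{h-1}Y_h. \tag{5}$$

Discounts have appeared simply as a record of what was kept.

The difficulty is the choice of $x$. Something is forgotten on every step, and small losses can add up over a long span. We control their total with a single budget.

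For a history $u$ of length $t$, let $\Omega_u$ be the set of sequences in $\Omega$ that properly extend $u$. Let $H_u$ be the matrix with one column for each $o\in\Omega_u$, holding the first $t+1$ entries of $Z(o)$. It lists the ways in which the pending targets can still turn out.

A *budget* is a positive semidefinite matrix $N$ indexed by $\Omega$. Its restriction to $\Omega_u$ is $N_u$. The *excess* at $u$ is the largest dimension of a space of finitely supported vectors $a$ on $\Omega_u$ in which

$$\|H_ua\|^2>a^\top N_ua\qquad\text{for all }a\ne0.$$

For finite $\Omega$, this is the number of positive eigenvalues of $H_u^\top H_u-N_u$.

**Theorem 1.** *If the excess is at most $r$ at every history, then there is a layered network of size $r$ with*

$$\|Z(o)-\hat Z(o)\|^2\le N(o,o)\qquad\text{for every }o\in\Omega.$$

*Proof.* First let $\Omega$ be finite. We choose the dropped directions so that, at each history $u$ of length $t$, the matrix $L_tL_t^\top$ is an orthogonal projection and

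$$H_u^\top(I-L_tL_t^\top)H_u\preceq N_u. \tag{6}$$

Suppose this holds one step earlier; at $t=0$ nothing needs to be assumed. Then $L^+L^{+\top}$ is an orthogonal projection. Restricting the earlier inequality to $\Omega_u$ shows that the unspent budget

$$S\doteq N_u-H_u^\top(I-L^+L^{+\top})H_u$$

is positive semidefinite. Let $A\doteq L^{+\top}H_u$. Dropping $x$ gives

$$L_tL_t^\top=L^+L^{+\top}-(L^+x)(L^+x)^\top,$$

so (6) is equivalent to

$$A^\top xx^\top A\preceq S. \tag{7}$$

If $L^+$ has a nonzero kernel, choose $x$ in it. The projection is then unchanged, and (7) holds.

Otherwise $L^+$ has orthonormal columns, and every unit $x$ yields an orthogonal projection. Observe that

$$A^\top A-S=H_u^\top H_u-N_u.$$

The right side does not depend on anything dropped before, and it has at most $r$ positive eigenvalues. For $\eta>0$ the same bound holds for $A^\top A-(S+\eta I)$. By Sylvester's law of inertia, $A(S+\eta I)^{-1/2}$ has at most $r$ singular values above one. It has $r+1$ rows, so some unit vector $x_\eta$ satisfies

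$$\|(S+\eta I)^{-1/2}A^\top x_\eta\|\le1.$$

Equivalently, $A^\top x_\eta x_\eta^\top A\preceq S+\eta I$. Any limit point of $x_\eta$ as $\eta\to0$ satisfies (7). This completes the induction.

For $o\in\Omega$ of length $h$, set $Y_h\doteq L_{h-1}^\top Z(o)$. Apply (6) to the first $h-1$ observations of $o$. By (5), its diagonal entry at $o$ is the claimed bound.

For infinite $\Omega$, apply the construction to finite subsets that increase to $\Omega$. There are countably many histories, and each matrix $W$ lies in a compact set. Along a diagonal subsequence all these matrices converge. The projection property and the bounds $\|(I-L_{h-1}L_{h-1}^\top)Z(o)\|^2\le N(o,o)$ pass to the limit. ∎

With $N=0$ this is the familiar link between the rank of a Hankel matrix and the size of a linear realization (Carlyle and Paz, 1971; Fliess, 1974). Counting only the singular values above a tolerance is the idea of Adamjan, Arov and Krein (1971), which Dewilde and van der Veen (1998) developed for time-varying linear systems. Related incremental rank reductions appear in van der Veen (1996) and Liberty (2013). Theorem 1 adapts this idea to a branching future and an arbitrary budget. The freedom in the budget is what lets us apply it to algorithms that are not linear.

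## 5 Bounded memory and the emergence of general value functions

The targets enter a gradient update through the vector

$$U(o)\doteq\sum_{t=0}^{h-1}\phi_tZ_t^h.$$

If the weights are held fixed while the updates are added up, the total update is $\alpha U(o)$ plus a term that does not involve the targets. We ask a learner only to approximate $U(o)$. We test it on one kind of input, in which the $\phi_t$ are independent standard Gaussian vectors.

A *learner* has a memory $M_t$ with values in any measurable space. It computes $M_t$ from $M_{t-1}$, $\phi_t$, the history and fresh randomness. For $o\in\Omega$ of length $h$, it computes an output $y(o)\in\mathbb R^n$ from $M_{h-1}$, $o$ and fresh randomness. These computations are unrestricted. The *error* of the learner on $o$, assumed finite, is

$$\varepsilon(o)\doteq\Big(\tfrac1n\,\mathbb E\|y(o)-U(o)\|^2\Big)^{1/2}.$$

Its *load* is at most $b$ if, for every history, the mutual information in bits satisfies

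$$I(M_t;\phi_0,\ldots,\phi_t)\le nb.$$

A digital memory of $nb$ bits has load at most $b$, however it is shared among the weights, and even if a random seed is stored for free. The definition also covers noisy analog memories.

A network gives a learner with output $\sum_t\phi_t\hat Z_t^h$. Its error is exactly $\|Z(o)-\hat Z(o)\|$, so networks and general learners can be compared directly.

**Theorem 2.** *Consider any question and any learner of load at most $b$. For every integer $r\ge0$ there is a layered network of size $r$ such that*

$$\|Z(o)-\hat Z(o)\|\le2^{\,b/(r+1)}\,\varepsilon(o)\qquad\text{for every }o\in\Omega.$$

*For each $r$ and each $b>0$, the factor $2^{b/(r+1)}$ is the smallest possible.*

*Proof.* Run the learner on all sequences of observations at once, with the same features. Use independent randomness at each history, so that two runs agree until their observations differ. Define

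$$
\kappa\doteq4^{\,b/(r+1)},\qquad N(o,o')\doteq\frac{\kappa}{n}\,\mathbb E\Big[(y(o)-U(o))^\top(y(o')-U(o'))\Big].
$$

This is a budget with $N(o,o)=\kappa\,\varepsilon(o)^2$. By Theorem 1, it suffices to show that the excess is at most $r$.

Suppose the excess at a history $u$ of length $t$ is at least $r+1$. The map $H_u$ is injective on a space that witnesses this. We can therefore find $a_0,\ldots,a_r$ in that space with $H_ua_0,\ldots,H_ua_r$ orthonormal, and then $a_j^\top N_ua_j<1$ for each $j$. Define

$$
\xi_j\doteq\sum_{s=0}^t(H_ua_j)_s\,\phi_s,\qquad \hat\xi_j\doteq\sum_{o\in\Omega_u}a_j(o)\,\mathbb E[y(o)\mid M_t],
$$

where $M_t$ is the memory at $u$. The $\xi_j$ are independent standard Gaussian vectors, and the $\hat\xi_j$ are functions of the memory.

Later outputs depend on $\phi_0,\ldots,\phi_t$ only through $M_t$. Later features are independent of the past and have mean zero. Hence

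$$
\hat\xi_j-\xi_j=\mathbb E\Big[\sum_{o\in\Omega_u}a_j(o)\big(y(o)-U(o)\big)\;\Big|\;M_t,\phi_0,\ldots,\phi_t\Big].
$$

By Jensen's inequality,

$$\mathbb E\|\hat\xi_j-\xi_j\|^2\le\frac n\kappa\,a_j^\top N_ua_j<\frac n\kappa.$$

So the memory determines $n(r+1)$ independent standard Gaussian numbers with average squared error below $1/\kappa$. The Gaussian rate–distortion bound states that estimating $d$ such numbers with average squared error $D$ requires mutual information at least $\frac d2\log_2(1/D)$ (Cover and Thomas, 2006, Chapter 10). It follows that

$$I(M_t;\phi_0,\ldots,\phi_t)>\frac{n(r+1)}2\log_2\kappa=nb,$$

which contradicts the bound on the load.

For optimality, let each sequence in $\Omega$ consist of $r$ blank symbols followed by a vector $z$ from a countable dense subset of the unit sphere of $\mathbb R^{r+1}$. Let $Z(o)=z$. In a network of size $r$, the targets depend on $z$ only through $Y_{r+1}$. They lie in an affine space of dimension at most $r$, so $\sup_o\|Z(o)-\hat Z(o)\|\ge1$.

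Now let a learner store each of the $r+1$ feature vectors with added Gaussian noise of variance $\sigma^2$, where $1+\sigma^{-2}=\kappa$. Let it output the conditional mean of $U(o)$. Its load is $b$, and its error is $2^{-b/(r+1)}$ on every sequence. ∎

A learner that follows the sequential view (1) at small step sizes also approximates $U$. Take $\theta_0=0$ and a constant step size $\alpha\le2/(n+2)$. Then

$$\theta_h^h/\alpha-U(o)=\sum_t(F_{h-1}\cdots F_{t+1}-I)\,\phi_tZ_t^h.$$

Term $t$ is odd in $\phi_t$ and even in the other features, so the terms are orthogonal. With $j=h-1-t$ and $\rho=1-2\alpha+(n+2)\alpha^2$, its mean square is

$$n\,(Z_t^h)^2\big(\rho^j-2(1-\alpha)^j+1\big)\le n\,(Z_t^h)^2\,\alpha^2j(j+n+1).$$

Thus Theorem 2 applies when error is measured against $\theta_h^h/\alpha$, after adding $\alpha(h+n)\|Z(o)\|$ to $\varepsilon(o)$.

The closest earlier converse we know is that of Li, Nguyen and Woodruff (2014). They showed that streaming algorithms for a fixed function of a vector, updated by arbitrarily long sequences of insertions and deletions, can be replaced by linear sketches. Here each feature vector arrives once, and the function to be computed is itself revealed over time. Within reinforcement learning, Rowland et al. (2019) characterized the finite sets of expectations of a return that obey a Bellman equation. Theorem 2 does not assume such an equation.

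## 6 Which questions can be learned

Consider a question with $|Z_t^h|\le1$ and no bound on the horizon. Let $b(\varepsilon)$ be the infimum of the loads of learners with $\varepsilon(o)\le\varepsilon\sqrt h$ for all $o$. Let $r(\varepsilon)$ be the least size of a network with $\|Z(o)-\hat Z(o)\|\le\varepsilon\sqrt h$ for all $o$. Both conditions correspond to a root-mean-square error of $\varepsilon$ in the targets.

**Corollary 1.** *For $0<\varepsilon\le1$,*

$$r(2\varepsilon)\le b(\varepsilon),\qquad b(3\varepsilon)\le\tfrac12\big(r(\varepsilon)+1\big)\log_2(1+\varepsilon^{-2}).$$

*Hence a bounded question can be learned to every accuracy with a load independent of span if and only if it can be approximated to every accuracy by a finite network of GVFs.*

*Proof.* For the first bound, take a learner of load below $\lfloor b(\varepsilon)\rfloor+1$ and apply Theorem 2 with $r=\lfloor b(\varepsilon)\rfloor$.

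For the second, take a network of size $r=r(\varepsilon)$. Add independent Gaussian noise of variance $\varepsilon^2$ to each feature, giving $\phi'_t$. Maintain

$$\bar E_t=\bar E_{t-1}\Gamma_t+\phi'_tc_t^\top,\qquad q_t=q_{t-1}+\bar E_{t-1}X_t,$$

starting from zero, and output $q_{h-1}+\bar E_{h-1}Y_h=\sum_t\phi'_t\hat Z_t^h$. For each weight, the memory holds $r+1$ linear functions of the noisy features. After orthonormalization, each carries at most $\frac12\log_2(1+\varepsilon^{-2})$ bits. The squared error is $\|Z-\hat Z\|^2+\varepsilon^2\|\hat Z\|^2\le5\varepsilon^2h$. ∎

Many questions that are not discounted sums belong to this class.

**Corollary 2.** *Suppose $Z=\mathbb E_\omega Z^\omega$, where each $Z^\omega$ is given by a network of size $k$ with targets in $[-1,1]$. For every $m\ge1$, there is one deterministic layered network of size $2mk+1$ with $\|Z(o)-\hat Z(o)\|^2\le2h/m$ for all $o$.*

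*Proof.* Let $\bar Z$ average $m$ independent draws of $Z^\omega$. Pad target vectors with zeros, and define

$$N(o,o')\doteq2\,\mathbb E\big[(Z(o)-\bar Z(o))^\top(Z(o')-\bar Z(o'))\big].$$

Then $N(o,o)\le2h/m$. The question $\bar Z$ is a network of size $mk$. By (2), its matrix $\bar H_u$ has rank at most $R=mk+1$.

An excess of $2R$ would give $2R$ orthonormal vectors $H_ua_j$ with

$$\mathbb E\sum_j\|H_ua_j-\bar H_ua_j\|^2\le\tfrac12\sum_ja_j^\top N_ua_j<R.$$

But the squared distances of $2R$ orthonormal vectors from any $R$-dimensional subspace sum to at least $R$. So the excess is at most $2R-1$, and Theorem 1 applies. ∎

Whether a given place will be visited is a question of size one. Corollary 2 therefore covers the fraction of a building that will be visited, with $O(\varepsilon^{-2})$ traces regardless of the number of places. Averaging over thresholds covers the future maximum of a signal in $[0,1]$. The cosine of a linear function of a vector-valued sum has size two, with rotations as discount matrices. Averaging over frequencies then covers a Gaussian function of that sum, in any dimension and over an unbounded range.

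The last question of Section 1 falls on the other side. Let the target at time $t$ indicate whether $o_t$ recurs in an episode of length $T$, where $T$ is divisible by four. If the first $T/2$ observations are distinct, any subset of them may recur. Given that history, a network of size $r$ confines their targets to an affine space of dimension $r$. A uniformly random subset has mean squared distance at least $(T/2-r)/4$ from this space. Theorem 2 with $r=T/4$ shows that every learner has

$$\varepsilon(o)\ge\tfrac14\,2^{-4b/T}\sqrt T$$

on some episode. Accurate learning thus needs a load proportional to the span.

So far the learner has been asked to reproduce a gradient update. The same bound applies when we ask only that it use data well. Draw an episode $o$ of length $T$ from any distribution with $\mathbb E\|Z(o)\|^2<\infty$. Given $o$, let the features be independent with $\phi_t\sim\mathcal N(Z_t^Tw,I)$, where $w\in\mathbb R^n$ is unknown. The weights of the best linear prediction are proportional to $w$.

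Define the *loss* of a memory as the Fisher information about $w$ in the complete episode, minus that in the pair $(M_{T-1},o)$. We evaluate it at $w=0$ and average over the $n$ coordinates.

**Corollary 3.** *For every memory of load at most $b$ and every $r$, there is a layered network whose $r$ accumulating traces have at most $4^{b/(r+1)}$ times its loss. The network does not depend on the distribution of episodes.*

*Proof.* The score of the complete episode at $w=0$ is $U(o)$. The score of a statistic is the conditional expectation of this score. The loss therefore equals the least mean squared error, per coordinate, with which $U(o)$ can be estimated from the memory and $o$.

Apply Theorem 2 with $y(o)=\mathbb E[U(o)\mid M_{T-1},o]$. The traces $\bar E_{T-1}=[\phi_0\cdots\phi_{T-1}]L_{T-1}$ give the estimate $\bar E_{T-1}Y_T$, whose squared error per coordinate is $\|Z(o)-\hat Z(o)\|^2$. Average over $o$. ∎

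## 7 Counting all memory and the emergence of state

Both the learner and the network have so far had free access to past observations, though not to past features. We now remove this access and count every stored bit, leaving only the time index free. Even approximating a sum of $T$ random signs takes order $\log T$ bits (Braverman, Garg and Woodruff, 2020). For digital algorithms, independence of span therefore means a constant number of words per weight, each of logarithmic length.

Let $\Omega$ contain all sequences whose length lies in a given subset of $\{1,\ldots,T\}$. A *$B$-bit algorithm* for one weight computes its state $m_t\in\{0,1\}^B$ deterministically from $t$, $m_{t-1}$, $o_t$ and $\phi_t$. It computes its output from $h$, $m_{h-1}$ and $o_h$. A network is *driven by a state* if its coefficients at time $t$, and its new state, are functions of $t$, $o_t$ and its previous state.

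**Theorem 3.** *Suppose a $B$-bit algorithm computes $U(o)$ to within $\varepsilon$ for all $o\in\Omega$ and all features with $\sum_t\phi_t^2\le1$. For every $r$ there is a layered network of size $r$, driven by a state of $(r+1)B$ bits, with*

$$\|Z(o)-\hat Z(o)\|\le2h\varepsilon\big(1+\sqrt r+2^{B/(r+1)}\big).$$

*It has $X_t=0$ and $\|Y_t\|\le\sup_o\|Z(o)\|$.*

*Proof.* As in the construction of Nerode (1958), we identify histories that the algorithm cannot tell apart.

A *probe* at time $t$ is a history $u$ of length $t$ together with a matrix $K\in\mathbb R^{(t+1)\times r}$ of norm at most one. For a nonempty continuation $v$ with $uv\in\Omega$, let $Z_{\le t}(uv)$ hold the first $t+1$ targets, and define

$$g_{u,K}(v)\doteq K^\top Z_{\le t}(uv).$$

The *name* of the probe is the list of $r+1$ states that the algorithm reaches on $u$ when its features are all zero or are a column of $K$. Continuing these runs along $v$ with zero features estimates each entry of $g_{u,K}(v)$ to within $\varepsilon$. Two probes with the same name therefore satisfy

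$$\|g_{u,K}(v)-g_{u',K'}(v)\|\le2\varepsilon\sqrt r\qquad\text{for all }v. \tag{8}$$

Fix one representative probe for each name at each time. The state of the network will be a name, and $g_t$ will denote the function $g$ of its representative.

Let $(u',K)$ be the representative at time $t-1$. Put $u=u'o_t$ and $K^+=\operatorname{diag}(K,1)$. At $t=0$, the history $u$ is empty and $K$ has no rows. Define

$$g^+(v)\doteq K^{+\top}Z_{\le t}(uv).$$

For each $p$ in the unit ball of $\mathbb R^{r+1}$, run the algorithm on $u$ with features $K^+p$. This divides the ball into at most $2^B$ classes according to the state reached. By the isodiametric inequality, some class contains two points at distance at least $2^{-B/(r+1)}$. Their runs give the same output on every continuation with zero features. Their normalized difference $x$ therefore satisfies

$$|x^\top g^+(v)|\le2\varepsilon\,2^{B/(r+1)}\qquad\text{for all }v. \tag{9}$$

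Drop $x$ as in (4), which defines $W$, $\Gamma_t$ and $c_t$. The new state is the name of $(u,K^+W)$. Set $Y_h\doteq g_{h-1}(o_h)$ at horizons where weights are wanted, and $Y_h\doteq0$ otherwise. All these choices depend only on the time, the previous name and the new observation.

Let $u^*$ be the actual history at time $t$, and let $L_t$ be the matrix that (4) produces along it. Then $\|L_t\|\le1$. Define

$$e_t\doteq\sup_v\|Z_{\le t}(u^*v)-L_tg_t(v)\|,\qquad e_{-1}\doteq0.$$

By induction, the zero-feature state in the name equals the zero-feature state on the actual history. Feeding a single unit feature at time $t$ then shows that the targets for time $t$ on $u^*v$ and on $uv$ differ by at most $2\varepsilon$. Hence

$$\|Z_{\le t}(u^*v)-L^+g^+(v)\|\le e_{t-1}+2\varepsilon.$$

Replacing $g^+$ by $WW^\top g^+$ costs at most the bound in (9). The function $W^\top g^+$ belongs to the probe $(u,K^+W)$, so replacing it by $g_t$ costs at most the bound in (8). Therefore

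$$e_t\le e_{t-1}+2\varepsilon\big(1+\sqrt r+2^{B/(r+1)}\big).$$

The claim follows from (5). ∎

**Corollary 4.** *Consider a question for each $T$, with targets bounded by a fixed power of $T$. The following are equivalent. Each is required for every $p>0$ and all large $T$, with constants that may depend on $p$.*

1. *An algorithm with $O(\log T)$ bits computes the forward view (1) for one weight to within $T^{-p}$, when $\theta_0=0$, $\alpha_t=1$ and $|\phi_t|\le1$.*
2. *A layered network of size $O(1)$, driven by a state of $O(\log T)$ bits and with polynomially bounded $X_t$ and $Y_t$, satisfies $\|Z(o)-\hat Z(o)\|\le T^{-p}$ for all $o$.*
3. *For every $n$, a deterministic algorithm with $O(n\log(nT))$ bits computes (1) to within $T^{-p}$, whenever $\|\theta_0\|\le1$, $\|\phi_t\|\le1$ and $0\le\alpha_t\le1$.*

*Proof.* Assume the first statement, and let $\sum_t\phi_t^2\le1$. Feed the algorithm the features $s\phi_t$ with $s=T^{-p/3}$, and divide its output by $s$. Every product of fading factors lies in $[1-s^2,1]$. The result is therefore within

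$$\varepsilon=T^{-p}/s+s^2\sup_o\|Z(o)\|$$

of $U(o)$. Choose a constant $r$ with $B\le(r+1)\log_2T$. Theorem 3 gives a network with error $O(T^2\varepsilon)$. Since $p$ is arbitrary, the second statement follows.

Assume the second statement, and run (3). Because $\|F_t\|\le1$, the errors in the targets change the weights by at most $\sqrt T\,\|Z-\hat Z\|$. Because also $\|\Gamma_t\|\le1$, all stored numbers are polynomially bounded, and rounding errors are amplified by at most a polynomial in $n$ and $T$. Words of $O(\log(nT))$ bits therefore suffice, which gives the third statement.

The first statement is a special case of the third. ∎

## 8 Discussion

We have shown that networks of GVFs are complete for learning independent of span. Any algorithm with bounded memory per weight can be matched, within an optimal factor, by a bounded number of traces. Those traces are updated by a vector form of true online TD($\lambda$).

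The argument uses only the form $\sum_t\phi_tZ_t$ of the update. The vectors $\phi_t$ may be gradients of a neural network or of a log-policy, and the $Z_t$ may be any signal that assigns credit after the fact. Theorem 2 therefore also applies to backward views that hold the parameters fixed during an episode, such as those of Elelimy et al. (2025), when they accept arbitrary gradient vectors. It does not address the exact reproduction of sequential updates for nonlinear approximators, which van Seijen (2016) discusses.

The results have three further limits. They concern learners that work for general features, and special features may allow cheaper methods. The bound in Theorem 2 is on the total squared error of the targets, which may be spread unevenly over time. Finally, we bound the size of the network but not the time needed to find its coefficients.

Two problems remain open. One is to construct the network efficiently from a compact description of the question. The other is to obtain the small state of Theorem 3 together with the optimal factor of Theorem 2.
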